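# DECOMPOSITION OF DYNAMIC STOCHASTIC PROGRAMS TO HIGH ACCURACY: A THRESHOLD AT TWO STATE VARIABLES, WITH APPLICATIONS TO CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex multistage problems on a finite scenario tree. Each node receives a bounded state vector of dimension $d$ from its parent, and the value functions of the subproblems have bounded slopes.

For $d\le 2$ we give a decomposition method that halves the duality gap in every pass, until a prescribed accuracy $\epsilon$ is reached. In a pass, each node solves $O\big((T\log(2\Lambda/\epsilon))^d\big)$ one-period subproblems exactly, where $T$ is the number of periods and $\Lambda$ is the total slope bound. These counts do not depend on the number of scenarios or of decision variables. It follows that long-only portfolio problems with $K$ penalized CVaR-constraints can be solved with a number of subproblems per node that is polynomial in $T$, $K$ and the number of accurate digits.

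For $d=3$ no deterministic method of this kind exists. Already in two-stage problems with a large first stage, either the number of rounds or the number of subproblems per node and round must grow as a power of $1/\epsilon$.

## 1 Introduction

Rockafellar and Uryasev (2000) made Conditional Value-at-Risk (CVaR) tractable in optimization, and Künzi-Bay and Mayer (2006) developed a cutting-plane method for the one-period case. Fábián and Veszprémi (2006) extended this approach to dynamic models. In their scheme a node of the scenario tree needs only a few numbers from its parent. For CVaR-minimization these are the current wealth and a loss threshold.

Their solution method is nested: each iteration at a node calls for an approximate solution of the problems at its children. Hence the iteration bounds of the stages multiply. Even if each stage needed only $\log(1/\epsilon)$ iterations, the resulting estimate would be $\log^T(1/\epsilon)$. We ask whether a small state allows this multiplication to be avoided. The following lines of work bear on the question.

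Nested decomposition of multistage stochastic linear programs is due to Birge (1985). Lan (2022) and Zhang and Sun (2022) bounded the iteration counts of dual dynamic programming methods. In fixed dimension their bounds grow as powers of $1/\epsilon$. Leclère (2026) studies the dependence on the horizon, and Barros et al. (2026) give bounds independent of the dimension.

Halman et al. (2014) and Halman and Nannicini (2019) approximate non-negative value functions of a scalar state within a small relative error. They obtain approximation schemes that are polynomial in $T$ and $1/\epsilon$.

Dong, Lee, and Ye (2021) solve linear programs of small treewidth in nearly linear time. Dong et al. (2022) minimize sums of low-dimensional convex functions with a nearly linear total number of oracle calls. Both bounds are logarithmic in $1/\epsilon$, but the number of consecutive steps grows as a power of the problem size. Cslovjecsek et al. (2021) solve multistage linear programs in polylogarithmic parallel time, with an exponent that is exponential in the depth.

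In this paper we answer the question for convex problems with bounded states and slopes. We count exactly solved one-period subproblems.

– With at most two state variables, $O(\log(1/\epsilon))$ passes suffice. The number of subproblems per node and pass is polynomial in $T$ and $\log(1/\epsilon)$ (Theorem 3). No smoothness, strong convexity or error bound is assumed. We know of no earlier bound that is at once polynomial in the horizon, polylogarithmic in the accuracy, and independent of the number of scenarios.

– A bound of the same type holds for the penalized Fábián–Veszprémi portfolio model with CVaR-constraints at several dates and confidence levels. It is polynomial in the number of constraints (Theorem 4).

– With three state variables, deterministic methods need a power of $1/\epsilon$, if the numbers of scenarios and decision variables are unrestricted (Theorem 5).

Several ingredients are known. Approximation of a non-negative convex function on a geometric scale is the basis of the schemes of Halman et al. Repeated approximation around an incumbent is used by Hochbaum and Shanthikumar (1990), and in the iterative refinement of Adil et al. (2019). Our lower bound uses a resisting oracle for parallel queries, a setting studied by Nemirovski (1994). It also uses pointer chasing (Papadimitriou and Sipser 1984) and sets with small intersections (Nisan and Wigderson 1994). The new tools are a planar approximation inequality (Proposition 2) and a stable encoding of pointers by three moments (Proposition 7).

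The paper is organized as follows. Section 1.1 recalls the formula for CVaR. Section 2 presents the general model and the method, and Section 3 treats multiple CVaR-constraints. Section 4 contains the lower bound. Section 5 summarizes the results and indicates further applications. Proofs are collected in Appendix A.

### 1.1 Conditional value-at-risk

Let $w$ be a random wealth and $0\le\alpha<1$ a confidence level. A constant benchmark only shifts CVaR, so we take the loss to be $-w$. By Rockafellar and Uryasev (2000),

$$\mathrm{CVaR}_\alpha(w)=\min_{z\in\mathbb R}\ z+\frac1{1-\alpha}\mathrm E\big([-w-z]_+\big). \tag{1}$$

For a finite distribution, the minimum is attained at a realization of $-w$.

## 2 A general dynamic model

We are given a finite scenario tree with stages $0,1,\dots,T$, where $T\ge1$. The root $o$ forms stage $0$, and the leaves form stage $T$.

$C(v)$ denotes the set of the children of node $v$.

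$x_v\in B:=[0,1]^d$ denotes the state that a node $v\ne o$ receives from its parent. Other boxes can be rescaled to $B$.

$f_v(x,y)$ denotes the cost at $v$, weighted by the probability of $v$, when the incoming state is $x$ and the children receive $y=(y_c)_{c\in C(v)}$.

Each $f_v$ is a closed convex function that may take the value $+\infty$. Local decisions, such as a portfolio, are minimized out in its definition, and their number is arbitrary. The root has no argument $x$, and a leaf has no argument $y$.

### 2.1 Problem formulation

The problem is

$$F^\star:=\min\ F(\boldsymbol x),\qquad F(\boldsymbol x):=\sum_v f_v\big(x_v,x_{C(v)}\big). \tag{2}$$

A *policy* is a vector $\boldsymbol x=(x_v)$ of finite cost. It is $\epsilon$-*optimal* if $F(\boldsymbol x)\le F^\star+\epsilon$.

**Decomposition.** A slope bound $\Lambda_v>0$ is given for each $v\neq o$, and we put $\Lambda:=\sum_v\Lambda_v$. A *cut* for $v$ is an affine function on $B$ with gradient in $[-\Lambda_v,\Lambda_v]^d$. A *model* is a maximum of finitely many cuts. Given models $M_c$ for the children of $v$, let

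$$G_v(x):=\min_y\ f_v(x,y)+\sum_{c\in C(v)}M_c(y_c). \tag{3}$$

At the root, $G_o$ is a number. We assume the following throughout.

**(A)** For any models of the children, $G_o$ is finite. For $v\ne o$, the function $G_v$ is finite on $B$ and satisfies $|G_v(x)-G_v(x')|\le\Lambda_v\|x-x'\|_1$.

**Remark 1** *Assumption (A) means relatively complete recourse with bounded slopes. It holds if the local constraints are feasible and each node $v\neq o$ may alter its incoming state at a penalty of $\Lambda_v$ per unit. Typically $\Lambda_v\le p_v\Lambda'$, where $p_v$ is the probability of $v$ and $\Lambda'$ bounds the unweighted slopes. Then $\Lambda\le T\Lambda'$, whatever the number of scenarios.*

A *subproblem* of $v$ is the minimization in (3), where each coordinate of $x$ is either fixed or left free at a linear price. Solving it yields an optimal solution and optimal multipliers.

**Certificates.** A *certificate* consists of a number $\ell_o$ and of cuts $\ell_v$ $(v\ne o)$ such that

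$$\varphi_v(x,y):=f_v(x,y)+\sum_{c\in C(v)}\ell_c(y_c)-\ell_v(x)\ \ge\ 0 \tag{4}$$

holds everywhere, for each node $v$. We write $\varphi_v(\boldsymbol x)$ for $\varphi_v(x_v,x_{C(v)})$. The cuts cancel on summation, so

$$F(\boldsymbol x)=\ell_o+\sum_v\varphi_v(\boldsymbol x). \tag{5}$$

In particular $\ell_o\le F^\star$. The *gap* of a policy $\bar{\boldsymbol x}$ and a certificate is $\Delta:=F(\bar{\boldsymbol x})-\ell_o$.

### 2.2 Solution method

We describe the case $d=2$. For $d=1$, the second coordinate and its price are omitted. Given $0<\epsilon\le\Lambda$, let

$$\eta:=\frac1{16T},\qquad \theta:=(1-\eta)^2,\qquad \tau:=\frac{\epsilon}{16\Lambda},\qquad m:=\Big\lceil\frac1\eta\ln\frac1\tau\Big\rceil,$$

and define the geometric grid

$$\Gamma:=\{0\}\cup\{\pm(1-\eta)^k:\ 0\le k\le m\}.$$

**Construction of a model.** Suppose that the children of $v$ have their models, and that we have a point $\bar x_v\in B$ and a cut $\ell_v\le G_v$ with gradient $\bar g$. Consider all pairs

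$$\xi\in(\bar x_{v,1}+\Gamma)\cap[0,1],\qquad \mu\in(\bar g_2+2\Lambda_v\Gamma)\cap[-\Lambda_v,\Lambda_v]. \tag{6}$$

For each pair we *fix the first* state variable at $\xi$ and *price the second* at $\mu$. That is, we solve the subproblem

$$H_\mu(\xi):=\min_{0\le x_2\le1}\ G_v(\xi,x_2)-\mu x_2 .$$

The function $H_\mu$ is convex and $\Lambda_v$-Lipschitz. The multiplier of the fixed coordinate, clipped to $[-\Lambda_v,\Lambda_v]$, is a subgradient $\pi$ of $H_\mu$ at $\xi$. We obtain the cut

$$x\ \mapsto\ H_\mu(\xi)+\pi(x_1-\xi)+\mu x_2. \tag{7}$$

It lies below $G_v$, and touches $G_v$ at a point whose first coordinate is $\xi$. The model $M_v$ is the maximum of $\ell_v$ and all the cuts (7).

**Proposition 2** *Let $\delta_v:=G_v(\bar x_v)-\ell_v(\bar x_v)$. For any $x\in B$, the point $u:=\bar x_v+\theta(x-\bar x_v)$ satisfies*

$$G_v(u)-\ell_v(u)\ \le\ M_v(x)-\ell_v(x)+2\eta\,\delta_v+4\Lambda_v\tau .$$

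The reason why two dimensions can be handled is the following. Moving a point slightly towards $\bar x_v$ brings its first coordinate onto the grid. Moving a slope slightly towards $\bar g$ brings its second coordinate onto the grid. The remaining discrepancies in position and in slope are then orthogonal. The formal proof is in Appendix A.1.

**Framework of the method.**

*Initialize.* From the leaves to the root, let $\ell_v$ be the cut (7) for $\xi=\mu=0$, computed with the models $M_c=\ell_c$. Put $\ell_o:=G_o$. From the root to the leaves, solve (3) at the received state and pass the minimizer to the children. This gives a policy $\bar{\boldsymbol x}$.

*Check for optimality.* If $F(\bar{\boldsymbol x})-\ell_o\le\epsilon$, stop.

*Update models.* For the stages $T,\dots,1$, construct the models $M_v$ by (6)–(7).

*Find dual iterate.* Put $\ell_o^+:=G_o$. From the root downwards, solve

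$$\min_{x,y}\ f_v(x,y)-\ell_v^+(x)+\sum_{c\in C(v)}M_c(y_c). \tag{8}$$

For each child $c$, let $\ell_c^+$ be the convex combination of the cuts of $M_c$ given by the optimal multipliers.

*Find primal iterate.* Let $(y_c)_{c\in C(o)}$ minimize (3) at the root. A node $v$ that has received $y_v$ solves (3) at

$$u_v:=\bar x_v+\theta(y_v-\bar x_v)$$

and passes the minimizer $(y_c)_{c\in C(v)}$ to its children. For $v$ in stage $t\ge1$, put

$$x_v^+:=\bar x_v+\theta^{\,T-t+1}(y_v-\bar x_v). \tag{9}$$

*Loop.* Replace $(\bar{\boldsymbol x},\ell)$ by $(\boldsymbol x^+,\ell^+)$, discard the models, and return to the optimality check.

One execution of this loop is called a *pass*.

**Theorem 3** *Let $d\in\{1,2\}$, assume (A), and let $0<\epsilon\le\Lambda$. Each pass produces a policy and a certificate whose gap satisfies*

$$\Delta^+\le\frac{\Delta+\epsilon}{4}.$$

*The method stops with an $\epsilon$-optimal policy after at most $\lceil\log_2(4\Lambda/\epsilon)\rceil$ passes. In a pass, each node solves at most*

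$$(2m+3)^d+2=O\big((T\log(2\Lambda/\epsilon))^d\big)$$

*subproblems, and each model has at most $(2m+3)^d+1$ cuts.*

Informally, Proposition 2 charges each node an error proportional to the share of the gap that lies in its own subtree. These shares add up to at most $\Delta$ in each stage, however many nodes the stage has. The formal proof is in Appendix A.2.

The subproblems (6) of a stage do not depend on one another. Hence the whole method needs only $O(T\log(2\Lambda/\epsilon))$ consecutive batches of subproblems.

## 3 Multiple CVaR-constraints

We now consider the portfolio model of Fábián and Veszprémi (2006) over $T$ periods, with initial wealth $w_0=1$. A node with wealth $\omega$ selects a portfolio $\boldsymbol a\in X$ with $\mathbf 1\cdot\boldsymbol a=\omega$. Here $X\ne\{\mathbf 0\}$ is a polyhedral cone of non-negative vectors. The wealth of a child $c$ is $\boldsymbol r_c\cdot\boldsymbol a$. We assume that all returns lie in $[0,\rho]$, where $\rho\ge2$.

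Let $w_t$ be the wealth at stage $t$. For $k=1,\dots,K$ we are given a date $t_k\ge1$, a confidence level $\alpha_k$, a bound $\gamma_k\in[-\rho^T,\rho^T]$, and a penalty $\bar\lambda_k>0$. The problem is

$$\min\ \Psi:=-\mathrm E(w_T)+\sum_{k=1}^K\bar\lambda_k\big[\mathrm{CVaR}_{\alpha_k}(w_{t_k})-\gamma_k\big]_+ . \tag{10}$$

If the penalties exceed the Lagrange multipliers, then (10) has the same optimal solutions as the CVaR-constrained problem (Fábián and Veszprémi 2006, Proposition 9). Put $S:=1+\sum_k\bar\lambda_k/(1-\alpha_k)$.

**Theorem 4** *For $0<\epsilon\le1$, an $\epsilon$-optimal policy for (10) can be found by solving, at each node, a number of one-period linear programs that is polynomial in $T$, $K$ and $\log(S\rho/\epsilon)$. This number does not depend on the number of assets or of scenarios.*

The scheme of Fábián and Veszprémi adds a threshold and a risk budget to the state for each constraint. We keep the thresholds and the multipliers in an outer problem instead. Wealth is then the only state variable, and Theorem 3 applies with $d=1$. The formal proof is in Appendix A.3.

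## 4 Three state variables

We show that Theorem 3 has no analogue for $d=3$, even if $T=1$.

### 4.1 Framework of the lower bound

The method knows the root function and may compute without limit. It learns about the leaves through queries.

A *query* to a leaf $v$ is any proper closed convex function $h$ on $B$. The answer consists of a minimizer $\hat x$ of $f_v+h$, and of a cut $\ell\le f_v$ that touches $f_v$ at $\hat x$, such that $\hat x$ also minimizes $\ell+h$. This covers fixed states, prices and proximal terms. The method must work for any correct answers.

In a *round*, each leaf receives at most $Q$ queries. They may depend on all answers of earlier rounds, and on earlier answers of the same leaf. After $R$ rounds the method outputs a policy.

For $d\le2$ and $\Lambda=1$, Theorem 3 achieves accuracy $\epsilon\le1/2$ with $R=O(\log(1/\epsilon))$ and $Q=O(\log^2(1/\epsilon))$.

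**Theorem 5** *There is an absolute constant $c_0>0$ with the following property. For all integers $Q,R\ge2$, there is a family of linear problems (2) that satisfy (A) with $T=1$, $d=3$ and $\Lambda=1$. They share their root function and have $(QR)^{O(1)}$ scenarios. No deterministic method with $R$ rounds of $Q$ queries per leaf finds an $\epsilon$-optimal policy for all of them, where*

$$\epsilon=\frac{c_0}{Q^4R^6\log^6(QR)} .$$

Hence a deterministic guarantee of accuracy $\epsilon$ for $d=3$ requires $\max(Q,R)\ge\epsilon^{-1/10+o(1)}$. If $Q$ is polylogarithmic in $1/\epsilon$, it requires $R\ge\epsilon^{-1/6+o(1)}$.

### 4.2 Problem formulation

Put $r:=R+1$, $k:=24\lceil\log_2(QR)\rceil$ and $n:=8kQR$. Choose a prime $P$ with

$$2rkn^2\le P\le4rkn^2. \tag{11}$$

Then $P\le512k^3Q^2R^3$, and $nP\le2^{12}k^4(QR)^4\le2^k$.

**Keys and lines.** A *key* is a pair $(j,u)\in\{1,\dots,n\}\times\mathbb Z_P$. We give the keys distinct names of $k$ bits. For $a,a'\in\mathbb Z_P$, the keys with $u=aj+a'$ form a *line*.

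There are $P^2$ lines, and each contains one key for every $j$. Each key lies on $P$ lines. Since $n<P$, two distinct keys share at most one line.

**The root.** There is a leaf $(i,s,\beta,L)$ for every layer $i\in\{1,\dots,r\}$, bit position $s\in\{1,\dots,k\}$, bit $\beta\in\{0,1\}$, and line $L$. This makes $N:=2rkP^2$ leaves.

Fix a key $\kappa_0$. The root chooses a probability distribution of a sequence of keys $(\kappa_1,\dots,\kappa_r)$. Let

$$q_{is\beta}(\kappa):=\mathrm{Prob}\big(\kappa_{i-1}=\kappa,\ \text{and bit } s\text{ of }\kappa_i\text{ is }\beta\big).$$

The leaf $(i,s,\beta,L)$ receives the state

$$\sum_{(j,u)\in L}q_{is\beta}(j,u)\,\Big(1,\frac jn,\frac{j^2}{n^2}\Big)\ \in[0,1]^3. \tag{12}$$

The root function is $0$ on the state vectors that arise in this way, and $+\infty$ elsewhere. Its domain is a linear image of the unit flows in a layered network of size $(QR)^{O(1)}$.

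**The leaves.** Each leaf has a hidden table $b\in\{0,1\}^n$. Define

$$D_j(x):=j^2x_1-2jn\,x_2+n^2x_3,\qquad \psi_b(x):=\max\Big\{0,\ \max_{1\le j\le n}\big(b_jx_1-D_j(x)\big)\Big\}.$$

The cost of the leaf is $\psi_b/(2n^2N)$. The coefficients of the linear pieces of $\psi_b$ are at most $2n^2$ in absolute value. Hence (A) holds with $\Lambda_v=1/N$. The function $D_j$ measures squared distance from $j$:

$$D_j\big(1,\ j'/n,\ j'^2/n^2\big)=(j-j')^2. \tag{13}$$

**Proposition 6** *For $x\in B$, the value $\psi_b(x)$ is non-decreasing in $b$. It depends on at most two entries of $b$, whose positions are determined by $x$.*

If a key $(j,u)$ lies on $L$, we say that entry $j$ of the leaf $(i,s,\beta,L)$ *belongs* to this key. For fixed $(i,s,\beta)$, exactly $P$ entries belong to each key.

The tables *encode* a sequence $\kappa_0^\star=\kappa_0,\kappa_1^\star,\dots,\kappa_r^\star$ if the following holds for all $i$ and $s$.

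– If $\beta$ equals bit $s$ of $\kappa_i^\star$, then the tables of the leaves $(i,s,\beta,L)$ are zero.

– For the other value of $\beta$, at least $P/2$ of the entries that belong to $\kappa_{i-1}^\star$ are equal to $1$.

**Proposition 7** *If the tables encode $(\kappa_i^\star)$, then $F^\star=0$. Every distribution of cost at most $1/(25P^2)$ satisfies $\mathrm{Prob}(\kappa_r=\kappa_r^\star)>1/2$.*

Informally, the root has to follow a chain of $r$ pointers, and a round reveals only one of them. The root could try to evade a cost by mixing in a wrong key. But a wrong key disturbs only one of the $P$ relevant lines. Hence errors grow by a factor of only $1+1/r$ per layer, and polynomial accuracy is enough to force the whole chain. Formal proofs are in Appendices A.4–A.6.

## 5 Conclusions and prospect

Under assumption (A), a state of dimension at most two removes the multiplication of iteration bounds across the stages. Each pass halves the gap until the prescribed accuracy is reached, and only one point and one cut per node are carried to the next pass. In the same class of problems, three state variables rule out a deterministic polylogarithmic bound.

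The results have three limitations. The method visits every node, so it is meant for trees that are given explicitly. The lower bound concerns deterministic methods only. It also uses a first stage with many variables, and so leaves open the case in which $d\ge3$ and the whole decision vector of each node has bounded dimension.

### 5.1 Further fields of potential application

Fábián and Veszprémi suggest several further models. The following ones have two state variables. Once the states are bounded and the model is put into the penalized form of Remark 1, Theorem 3 applies.

**Option pricing.** A replicating portfolio consists of a stock and a risk-free asset. With convex transaction costs, the state is the pair of holdings. A CVaR-constraint on the final result can be moved to an outer problem as in Section 3.

**Asset-liability management.** A mid-term constraint bounds, at every node, the expected shortfall two periods later. Suppose that liabilities are exogenous and that there are no transaction costs. A node divides its shortfall allowance among its children, and each child observes its share over the next period. The state is the pair (asset value, allowance). Thus the bound of Theorem 3 holds although the number of risk constraints grows with the tree.

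## A Formal proofs

### A.1 Proof of Proposition 2

We use the following property of the grid. For each $a\in[-1,1]$ there are $a'\in\Gamma$ between $0$ and $a$, and $\alpha\in[1-\eta,1]$, such that $|a'-\alpha a|\le\tau$. Indeed, if $|a|<(1-\eta)^m\le\tau$, take $a'=0$ and $\alpha=1$. Otherwise let $a'$ be the grid point closest to $a$ between $0$ and $a$, and take $\alpha=a'/a$.

Translate $\bar x_v$ to the origin, and subtract $\ell_v$ from all functions. Writing $G$, $M$, $\delta$ for the resulting objects, we have $G\ge M\ge0$ and $G(0)=\delta$. We must show that

$$G(\theta x)\le M(x)+2\eta\delta+4\Lambda_v\tau .$$

By (A), there is an affine function $A\le G$ that touches $G$ at $\theta x$, and whose gradient $g$ satisfies $\bar g+g\in[-\Lambda_v,\Lambda_v]^2$.

Apply the grid property to $x_1$ and to $g_2/(2\Lambda_v)$. We obtain $\alpha,\beta\in[1-\eta,1]$ and a pair (6) which, in the new coordinates, satisfies

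$$|\xi-\alpha x_1|\le\tau,\qquad|\mu-\beta g_2|\le2\Lambda_v\tau .$$

Let $E\le M$ be the cut of this pair. Let $s$ be its gradient and $z$ its touching point, so that $z_1=\xi$ and $s_2=\mu$.

Both $\bar g_1+\beta g_1$ and $\bar g_1+s_1$ lie in $[-\Lambda_v,\Lambda_v]$. Both $\alpha x$ and $z$ lie in the translated unit square. Therefore

$$(\beta g-s)\cdot(\alpha x-z)=(\beta g_1-s_1)(\alpha x_1-\xi)+(\beta g_2-\mu)(\alpha x_2-z_2)\le4\Lambda_v\tau. \tag{14}$$

Since $G\ge0$, we have $\beta A(z)\le G(z)=E(z)$. Adding (14), and using $E(x)\le M(x)$ and $E(0)\le\delta$, we get

$$\beta A(\alpha x)\le E(\alpha x)+4\Lambda_v\tau\le\alpha M(x)+(1-\alpha)\delta+4\Lambda_v\tau. \tag{15}$$

The right-hand side of (15) is non-negative. Moreover $\theta\le\alpha\beta\le\alpha$ and $A(0)\le\delta$. Hence

$$G(\theta x)=\frac\theta\alpha A(\alpha x)+\Big(1-\frac\theta\alpha\Big)A(0)\le M(x)+4\Lambda_v\tau+\Big(2-\alpha-\frac\theta\alpha\Big)\delta .$$

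Finally $\alpha+\theta/\alpha\ge2\sqrt\theta=2-2\eta$, which gives the claim. For $d=1$ the same proof applies with $\beta=1$ and without the second coordinate. □

### A.2 Proof of Theorem 3

**Initialization.** The initial cuts satisfy $\ell_v\le G_v$ with $M_c=\ell_c$, which is (4). The initial policy has $\varphi_o(\bar{\boldsymbol x})=0$ and $\varphi_v(\bar{\boldsymbol x})=G_v(\bar x_v)-\ell_v(\bar x_v)$ for $v\ne o$. The function $G_v-\ell_v$ vanishes somewhere and is $2\Lambda_v$-Lipschitz. The box $B$ has diameter at most $2$ in the $1$-norm. Hence the initial gap is at most $4\Lambda$.

**Models.** Consider a pass. Since $M_c\ge\ell_c$, inequality (4) gives $\ell_v\le G_v$. So the construction of Section 2.2 applies at each node, and $\ell_v\le M_v\le G_v$.

Substituting $y=\bar x_{C(v)}$ in (3) gives

$$\delta_v\le\varphi_v(\bar{\boldsymbol x})+\sum_{c\in C(v)}\delta_c .$$

By induction, $\delta_v$ is at most the sum of $\varphi_{v'}(\bar{\boldsymbol x})$ over the nodes $v'$ of the subtree of $v$. The subtrees of one stage are disjoint, so (5) yields

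$$\sum_{v\ne o}\delta_v\le T\Delta. \tag{16}$$

**The new certificate.** Suppose that $\ell_v^+\le G_v$, as is true at the root. Then the optimum of (8) is non-negative.

Write each $M_c$ as a maximum over the convex combinations of its cuts. The variables and the weights range over compact convex sets. The objective is closed and convex in the variables, and affine in the weights. By the minimax theorem, the optimum of (8) is unchanged when each $M_c$ is replaced by the optimal combination $\ell_c^+$. This is (4) for the new cuts at $v$.

Each $\ell_c^+$ is a cut with $\ell_c^+\le M_c\le G_c$, so the argument continues down the tree.

**The new policy.** Put $e_v:=M_v(y_v)-\ell_v(y_v)$ for $v\neq o$. Let $\phi_v$ be the value of $\varphi_v$ at $(u_v,y_{C(v)})$. By the choice of the minimizers and by Proposition 2,

$$\phi_o+\sum_{c\in C(o)}e_c=\ell_o^+-\ell_o,$$

$$\phi_v+\sum_{c\in C(v)}e_c=G_v(u_v)-\ell_v(u_v)\le e_v+2\eta\delta_v+4\Lambda_v\tau\qquad(v\ne o).$$

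On summation the terms $e_v$ cancel. Using (16), we obtain

$$\sum_v\phi_v\le\ell_o^+-\ell_o+2\eta T\Delta+4\Lambda\tau. \tag{17}$$

For a node $v$ in stage $t$, formula (9) gives

$$\big(x_v^+,x_{C(v)}^+\big)=\theta^{T-t}\big(u_v,y_{C(v)}\big)+\big(1-\theta^{T-t}\big)\big(\bar x_v,\bar x_{C(v)}\big).$$

The function $\varphi_v$ is convex and non-negative, and $1-\theta^{T-t}\le2\eta T$. Hence

$$\varphi_v(\boldsymbol x^+)\le\phi_v+2\eta T\,\varphi_v(\bar{\boldsymbol x}).$$

In particular $\boldsymbol x^+$ has finite cost. Summing over $v$, and using (5) and (17), we get

$$\Delta^+=F(\boldsymbol x^+)-\ell_o^+\le4\eta T\Delta+4\Lambda\tau=\frac{\Delta+\epsilon}4 .$$

While $\Delta>\epsilon$, the gap is therefore at least halved in each pass. This gives the bound on the number of passes. Finally $|\Gamma|=2m+3$, and a node solves at most two subproblems besides those of (6). □

### A.3 Proof of Theorem 4

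For a portfolio policy $\varpi$ and $0\le\lambda\le\bar\lambda$, let

$$\mathcal L(\varpi,\lambda):=-\mathrm E(w_T)+\sum_k\lambda_k\big(\mathrm{CVaR}_{\alpha_k}(w_{t_k})-\gamma_k\big).$$

This function is convex in $\varpi$ and affine in $\lambda$. We have $|\mathcal L|\le2S\rho^T$ and $\Psi(\varpi)=\max_\lambda\mathcal L(\varpi,\lambda)$. Let $\Psi^\star$ be the optimum of (10).

**Fixed multipliers and thresholds.** In $\mathcal L$, replace the $k$th CVaR by the expression minimized in (1), with a fixed threshold $z_k$. Let $\Phi(\lambda,z)$ be the minimum of the result over the policies. Up to a constant, this is a problem (2) with the scalar state $x_v=\omega/\rho^t\in[0,1]$ in stage $t$. Its subproblems are linear programs.

We verify (A). The cost at $v$ is $p_vS\rho^T$-Lipschitz in $x_v$. For fixed portfolio proportions, the state of each child is $x_v$ times a factor in $[0,1]$. The admissible proportions do not depend on $x_v$, because $X$ is a cone. Thus $G_v$ is a minimum of functions with Lipschitz constant $p_vS\rho^T+\sum_{c\in C(v)}\Lambda_c$.

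So (A) holds with $\Lambda_v=p_v(T-t+1)S\rho^T$, and $\Lambda\le T^2S\rho^T$. For any $0<\delta\le1$, Theorem 3 computes $\Phi(\lambda,z)$ within $\delta$, together with a $\delta$-optimal policy. The number of subproblems per node is polynomial in $T$ and $\log(S\rho/\delta)$.

**Thresholds.** The function $\Phi(\lambda,\cdot)$ is finite and convex on $\mathbb R^K$. By (1), it has a minimizer in $[-\rho^T,0]^K$, and its minimum is $\min_\varpi\mathcal L(\varpi,\lambda)\le\Psi^\star$.

We use the following case of Theorem 4.3.13 of Grötschel, Lovász, and Schrijver (1988). Suppose that a finite convex function on $\mathbb R^K$ has a minimizer in $[-D,D]^K$, where $D\ge2$, and can be evaluated to any requested precision. Then a $\delta$-minimizer can be found with polynomially many evaluations, each to polynomially many digits. Both polynomials are in $K$ and $\log(D/\delta)$.

Hence, for any $\lambda$, polynomially many subproblems per node yield a policy $\varpi$ with

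$$\mathcal L(\varpi,\lambda)\le\Psi^\star+\epsilon/2. \tag{18}$$

**Multipliers.** Put $\sigma:=\epsilon/(8S\rho^T)$ and $J:=\lceil3K\ln(1/\sigma)\rceil$. Start with the box $[0,\bar\lambda]$. In step $j=1,\dots,J$, let $\lambda^j$ be the center of gravity of the current set, and compute $\varpi^j$ satisfying (18) at $\lambda^j$. The affine function $\mathcal L(\varpi^j,\cdot)$ is found from the wealth values, without further subproblems.

If this function is constant, then $\varpi^j$ is $\epsilon$-optimal and we stop. Otherwise we discard the points where it is smaller than at $\lambda^j$. By Grünbaum (1960), a half-space whose boundary passes through the center of gravity contains at most the fraction $1-1/e$ of the volume of a convex body. So less than the fraction $\sigma^K$ of the box remains at the end.

Let $h(\lambda):=\min_j\mathcal L(\varpi^j,\lambda)$, and suppose that $h(\lambda')>\Psi^\star+\epsilon$ at some point $\lambda'$ of the box. Shrink the box towards $\lambda'$ by the factor $\sigma$. By concavity and $|h|\le2S\rho^T$, we have $h>\Psi^\star+\epsilon/2$ on the shrunken box. By (18), none of its points was discarded. This contradicts the volume bound.

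Thus $\max h\le\Psi^\star+\epsilon$. By linear programming duality, some convex combination of the functions $\mathcal L(\varpi^j,\cdot)$ is at most $\Psi^\star+\epsilon$ on the whole box. By convexity, the same combination of the policies $\varpi^j$ is $\epsilon$-optimal. □

### A.4 Proof of Proposition 6

Monotonicity follows from $x_1\ge0$. If $x_1=0$, the table has no effect.

Let $x_1>0$, and let $j_0$ minimize $D_j(x)$. The sequence $D_j(x)$ has constant second difference $2x_1$. Hence $D_j(x)\ge D_{j_0}(x)+x_1$ holds for all $j$, except for $j_0$ and at most one of its neighbors. Whenever this inequality holds, we have

$$b_jx_1-D_j(x)\le-D_{j_0}(x)\le b_{j_0}x_1-D_{j_0}(x).$$

These pieces can therefore be deleted from the maximum, whatever the table is. □

### A.5 Proof of Proposition 7

All costs are non-negative. Under the distribution concentrated on $(\kappa_i^\star)$, a leaf receives either the state $0$ or a state $(1,j/n,j^2/n^2)$. In the latter case its table is zero. By (13) its cost is $0$ in both cases, so $F^\star=0$.

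Now take any distribution, and let $a_i:=\mathrm{Prob}(\kappa_i\ne\kappa_i^\star)$. Then $a_0=0$. Fix $i$ and $s$, let $\beta$ differ from bit $s$ of $\kappa_i^\star$, and write $q_s:=q_{is\beta}$.

Consider a line $L$ through $\kappa_{i-1}^\star$ such that the entry of the leaf $(i,s,\beta,L)$ belonging to this key is $1$. By (12) and (13), the value of $\psi_b$ at this leaf is at least

$$q_s(\kappa_{i-1}^\star)-n^2\sum_{\kappa\in L,\ \kappa\ne\kappa_{i-1}^\star}q_s(\kappa).$$

There are at least $P/2$ such lines, and any other key lies on at most one of them. Hence these leaves contribute at least $\frac P2\,q_s(\kappa_{i-1}^\star)-n^2a_{i-1}$ in total.

Let $W_i$ be the sum of the values $\psi_b$ over all leaves of layer $i$. Summing over $s$ gives

$$\sum_sq_s(\kappa_{i-1}^\star)\le\frac2P\big(W_i+kn^2a_{i-1}\big).$$

If $\kappa_{i-1}=\kappa_{i-1}^\star$ and $\kappa_i\ne\kappa_i^\star$, then some bit of $\kappa_i$ is wrong. Therefore, by (11),

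$$a_i\le a_{i-1}+\sum_sq_s(\kappa_{i-1}^\star)\le\Big(1+\frac1r\Big)a_{i-1}+\frac2PW_i .$$

If the distribution has cost $F$, then $\sum_iW_i=2n^2NF=4rkn^2P^2F\le2P^3F$. It follows that

$$a_r\le\frac{2e}P\sum_iW_i\le4eP^2F .$$

For $F\le1/(25P^2)$ this is less than $1/2$. □

### A.6 Proof of Theorem 5

Fix a deterministic method. We construct the tables while it runs.

As long as the tables of a layer have not been fixed, we answer its queries as if they were zero. For each answer $\hat x$, we *mark* the at most two entries that affect $\psi_b(\hat x)$. Marked entries will remain $0$.

These answers stay correct however the unmarked entries are set. Indeed, by Proposition 6 the function can only increase on $B$, and its value at $\hat x$ does not change. So $\hat x$ is still a minimizer, and the returned cut still lies below the function and touches it at $\hat x$.

Call a key *fresh in layer $i$* if, for every $(s,\beta)$, at most $P/2$ of the entries that belong to it are marked. A layer has $2kP^2$ leaves, so it never has more than $4kQRP^2$ marks. Each mark belongs to one key, and a key that is not fresh owns more than $P/2$ marks. Hence fewer than $8kQRP=nP$ keys are not fresh. Since there are $nP$ keys, a fresh key always exists.

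We maintain the following invariant at the start of round $i$: the keys $\kappa_0^\star,\dots,\kappa_{i-1}^\star$ and the layers below $i$ are fixed, and $\kappa_{i-1}^\star$ is fresh in layer $i$. It holds for $i=1$, since nothing is marked. Round $i\le R$ is handled in four steps.

1. Answer all queries of this round to the layers above $i$, and mark entries. This can be done first, because these queries do not depend on the answers of other leaves in the same round.
2. Choose a key $\kappa_i^\star$ that is now fresh in layer $i+1$.
3. Fix layer $i$. For every $s$, and for $\beta$ different from bit $s$ of $\kappa_i^\star$, set to $1$ all unmarked entries that belong to $\kappa_{i-1}^\star$. Set all other entries of the layer to $0$.
4. Answer the queries of this round to the layers $1,\dots,i$ according to their fixed tables.

By freshness, step 3 meets the encoding requirement in layer $i$. The invariant then holds for $i+1$.

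After round $R$, the key $\kappa_R^\star$ is fresh in layer $r=R+1$, and this layer has not been fixed. We can therefore complete it as in step 3 for any choice of $\kappa_r^\star$. Two different choices give two problems that are consistent with all the answers. The method outputs the same policy for both.

Suppose that this policy were $1/(25P^2)$-optimal for both problems. Take a distribution that induces it. By Proposition 7, this distribution would give probability above $1/2$ to each of two different values of $\kappa_r$, which is impossible.

Finally, $P\le512k^3Q^2R^3$ and $k=O(\log(QR))$. Hence $1/(25P^2)\ge c_0/\big(Q^4R^6\log^6(QR)\big)$ for an absolute constant $c_0>0$. □
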